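# Sharp generic error bounds for physics-informed neural networks, with an application to fully nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that networks which approximate only the *values* of a smooth PDE solution at fixed times can be turned into a tanh network with small PDE residual. The overhead is polynomial in the dimension, nothing is assumed about the derivatives of the given networks, and the rates in time and in space are the best that can be extracted from such data. This strengthens the generic bound of De Ryck and Mishra. The same construction turns pointwise Monte Carlo estimators into networks with uniformly small residual. Combining it with a nested Monte Carlo form of Newton's method, we prove that physics-informed neural networks overcome the curse of dimensionality for fully nonlinear parabolic equations built from a bounded number of diffusion operators, provided that certain derivatives of the solution are bounded independently of the dimension.

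## 1 Introduction

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation (PDE) by minimizing its residual; see [3] for a survey. In high dimension $d$, the first theoretical question is whether a residual $\varepsilon$ can be reached by a network of size polynomial in $d$ and $1/\varepsilon$. If so, PINNs are said to overcome the *curse of dimensionality* (CoD).

Most approximation results without the CoD control only the values of the solution, in an $L^q$ norm [5, 6, 7]. The main theorem of De Ryck and Mishra [1, Theorem 3.5] transfers such results to PINNs. Consider a PDE of order $k$ in time and $\ell$ in space, whose solution $u$ has smoothness $s$ in time and $r$ in space. From $O(M)$ fixed-time networks of accuracy $\varepsilon$, they build a PINN with loss at most

$$\mathrm{poly}(d)\,\ln^k(M)\Big(\|u\|_{C^{(s,\ell)}}M^{k-s}+M^{2k}\big(\varepsilon h^{-\ell}+C_\varepsilon h^{r-\ell}\big)\Big).\tag{1.1}$$

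Here $h>0$ is free and $C_\varepsilon$ bounds a Sobolev norm of the fixed-time networks. This constant has to be estimated anew for each construction. It can grow exponentially with the depth, and it is generally infinite for ReLU networks when $\ell\ge2$.

Our main result, Theorem 3.3, removes the hypothesis behind $C_\varepsilon$. It replaces $C_\varepsilon$ by a seminorm of $u$, deletes the logarithm, and lowers $M^{2k}$ to $M^k$. The price is a factor $\mathrm{poly}(d)$ and an additive term $\mathrm{poly}(d)/h$ in the width. We prove a matching lower bound in Section 3.2 and a version in the supremum norm in Section 3.3.

Section 4 contains two applications. The first improves the complexity exponents of [1] for linear and semilinear equations. The second concerns *fully nonlinear* equations such as $\partial_tu=F(u,\Delta u)$. The known polynomial bounds, including the recent one of Beretti et al. [8], concern equations that are linear in the second derivatives. We give a Monte Carlo method of polynomial cost for a fully nonlinear class and convert it into a PINN. The networks that emulate this method come with no useful derivative bounds, so (1.1) would not suffice. Complete proofs are in the supplementary material (**SM**).

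## 2 Preliminaries

### 2.1 Setting

Let $D\subset\mathbb R^d$ be compact and $\Omega=[0,T]\times D$, and let $u\in C(\Omega)$ solve $\mathcal L(u)=0$. We write $D^{(k,\alpha)}=\partial_t^kD_x^\alpha$ and $|\alpha|=\sum_i\alpha_i$. Lebesgue measure on $D$ and on $\Omega$ is normalized to mass one, and surface measure on $\partial\Omega$ is divided by the volume of $\Omega$.

For real $r>0$, put $r_0=\lceil r\rceil-1$ and

$$[v]_r=\max_{|\alpha|=r_0}\ \sup\frac{|D^\alpha v(x)-D^\alpha v(y)|}{|x-y|_\infty^{r-r_0}},$$

where $v\in C^{r_0}$ and the supremum runs over segments $[x,y]$ in the domain of $v$. For integer $r$ this is at most $d\,|v|_{C^r}$. We set $[u]_{x,r}=\sup_t[u(t,\cdot)]_r$ and $[u]_{t,s}=\sup_x[u(\cdot,x)]_s$.

### 2.2 Networks and circuits

A network alternates affine maps with a componentwise activation. Its depth is the number of affine maps, and its width is the largest layer dimension. As in [1], the weights are unrestricted.

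A *circuit* is a network in which each hidden unit has its own activation, chosen among $\tanh y$, $y^n$ and $y_+^n=\max(y,0)^n$. The integer exponents $n\ge1$ are bounded by a fixed constant. In particular, ReLU networks and tanh networks are circuits. A circuit is *$m$-smooth* if all its activations $y_+^n$ have $n>m$.

The PINN loss of a smooth function $v$ is

$$\mathcal J(v)=\|\mathcal L(v)\|_{L^q(\Omega)}+\|u-v\|_{L^q(\partial\Omega)}.$$

## 3 General results

Our only hypothesis on the given networks is the following.

**Assumption 3.1.** Let $q\in[1,\infty]$ and $\varepsilon>0$. For every $t\in[0,T]$ there is a circuit $U_t$ of depth at most $L$ and width at most $W$ with $\|U_t-u(t,\cdot)\|_{L^q(D)}\le\varepsilon$.

### 3.1 Estimates for physics-informed neural networks

We need a quantitative interior cone condition.

**Assumption 3.2.** Let $R\ge1$. The set $D\subset[-R,R]^d$ is the closure of a Lipschitz domain. There is a polynomial vector field $V$ of degree at most $p$, bounded by $R$ and $R$-Lipschitz on $D+[-1,1]^d$ in the maximum norm, such that

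$$x+\kappa\big(V(x)+[-1,1]^d\big)\subset D\qquad\text{for all }x\in D,\ 0\le\kappa\le1/R.$$

For $D=[0,1]^d$, take $V(x)=(1-2x_i)_i$ and $R=3$. For a convex body containing $x_0+[-\rho,\rho]^d$, take $V(x)=(x_0-x)/\rho$. Every bounded Lipschitz domain qualifies for some $R$ and $p$: glue the axes of the local interior cones with a partition of unity, approximate by a polynomial, and rescale.

Below, $C$ denotes constants independent of $d,R,M,h,\varepsilon,L,W$ and $u$. The letter $P$ denotes quantities bounded by $C(dR)^C$. Both may change from line to line.

**Theorem 3.3.** Let $s,r>0$, let $[u]_{t,s}$ and $[u]_{x,r}$ be finite, and let Assumptions 3.1 and 3.2 hold. For every integer $M\ge s$ and every $h\in(0,1]$ there is a tanh network $u_\theta$ with

$$\mathrm{depth}(u_\theta)\le CL,\qquad \mathrm{width}(u_\theta)\le P\,(MW+h^{-1}),$$

such that for all $|\alpha|<r$,

$$\|D_x^\alpha(u-u_\theta)\|_{L^q(\Omega)}\le Ph^{-|\alpha|}\big(\varepsilon+[u]_{t,s}M^{-s}+[u]_{x,r}h^r\big).\tag{3.1}$$

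Moreover, for all integers $0\le k<s$ and all $|\alpha|<r$ with $[D_x^\alpha u]_{t,s}<\infty$,

$$\|D^{(k,\alpha)}(u-u_\theta)\|_{L^q(\Omega)}\le C[D_x^\alpha u]_{t,s}M^{k-s}+PM^kh^{-|\alpha|}\big(\varepsilon+[u]_{x,r}h^r\big).\tag{3.2}$$

For $q=\infty$ it suffices that $|U_t-u(t,\cdot)|\le\varepsilon$ on a certain finite set $G\subset D$. This set is independent of $t$, $u$ and $U_t$, and satisfies $\ln|G|\le P\ln(2/h)$.

*Outline of the proof (in full in **SM** B.2).* We feed $U_t$ through a smooth staircase. On the flat parts of the staircase the input of $U_t$ is constant, so its derivatives never appear. Derivatives come instead from polynomials that interpolate the values of $U_t$. Among $d+1$ shifted staircases, at least one is flat near any given point, and a partition of unity discards those that are not. A random shift of the grid relates the errors at the nodes to the $L^q$ error. In time we use a spline quasi-interpolant.

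To pass to the residual, we adopt the hypothesis [1, Assumption 3.4].

**Assumption 3.4.** There are integers $1\le k<s$ and $1\le\ell<r$, and a set $\mathcal D$ of pairs $(k',\alpha)$ with $k'\le k$ and $|\alpha|\le\ell$, such that for smooth $v$,

$$\|\mathcal L(v)\|_{L^q(\Omega)}\le P\sum_{(k',\alpha)\in\mathcal D}\|D^{(k',\alpha)}(u-v)\|_{L^q(\Omega)}.$$

Estimate (3.2) and the trace inequality of **SM** A.2 give the improvement of (1.1).

**Corollary 3.5.** If Assumption 3.4 also holds, the network of Theorem 3.3 satisfies

$$\mathcal J(u_\theta)\le P\Big(\max_{|\alpha|\le\ell}[D_x^\alpha u]_{t,s}\,M^{k-s}+M^k\big(\varepsilon h^{-\ell}+[u]_{x,r}h^{r-\ell}\big)\Big).$$

### 3.2 Optimality of the rates

Let $[u]_{t,s},[u]_{x,r}\le1$ and $\varepsilon\le1$, and put $\eta=\max(\varepsilon,M^{-s})$. Use Theorem 3.3 with about $\eta^{-1/s}\le M$ times and $h=\eta^{1/r}$. It recovers $\partial_t^ku$ with error $P\eta^{1-k/s}$ and $\partial_{x_1}^\ell u$ with error $P\eta^{1-\ell/r}$.

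**Proposition 3.6.** Let $\Omega=[0,1]^{1+d}$ and fix any $M$ times. There is a smooth $u$ with $[u]_{t,s},[u]_{x,r}\le1$ and with $|u|\le\varepsilon$ at those times, such that

$$\|\partial_t^k\partial_{x_1}^\ell u\|_{L^1(\Omega)}\ge c(s,r)\,\eta^{1-k/s-\ell/r}\qquad(k<s,\ \ell<r).$$

*Proof.* Let $\psi\not\equiv0$ be smooth, $1$-periodic and zero near the integers. Put $n_0=\lceil2\eta^{-1/s}\rceil$, $n_1=\lceil\eta^{-1/r}\rceil$ and $u=c\,\eta\,\psi(n_0t)\psi(n_1x_1)$, with $c>0$ small. If $\eta>\varepsilon$, then $n_0=2M$, and we reset $u$ to zero on the at most $M$ open time cells that contain one of the given times. All claims follow by scaling. ∎

The zero network is an admissible input for both $u$ and $-u$. Hence no procedure that sees only the fixed-time networks can improve either rate. This is optimality of the transfer. It is not a lower bound on network size for a particular PDE.

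### 3.3 Uniform estimates from Monte Carlo methods

Monte Carlo methods are accurate at each point with high probability. Since Theorem 3.3 reads its input only on $G$, this is enough for uniform bounds.

**Corollary 3.7.** In Theorem 3.3, replace Assumption 3.1 by the following: for each $t$ there is a random circuit $U_t$, of depth at most $L$ and width at most $W$, with

$$\mathbb P\big(|U_t(x)-u(t,x)|>\varepsilon\big)\le\tfrac14\qquad\text{for every }x\in D.$$

Then the conclusions hold for $q=\infty$, with $L$ and $W$ replaced by $L+N$ and $NW$, where $N\le P\ln(2/h)$.

*Proof.* Let $N$ be the least odd integer above $8\ln|G|$. By Hoeffding's inequality, the median of $N$ independent copies of $U_t$ errs by more than $\varepsilon$ at a given point with probability at most $e^{-N/8}<1/|G|$. So some realization is accurate on all of $G$. Odd–even transposition sort computes the median with $N$ ReLU layers of width $CN$. ∎

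## 4 Applications

Throughout this section $D=[0,1]^d$, so $P=\mathrm{poly}(d)$.

### 4.1 Faster rates for linear and semilinear parabolic PDEs

**Corollary 4.1.** Let $s>1$, $r>2$ and $[u]_{t,s},[u]_{x,r}\le P$. Let Assumption 3.4 hold with $\mathcal D=\{(1,0)\}\cup\{(0,\alpha):|\alpha|\le2\}$. Let Assumption 3.1 hold for all $\varepsilon\in(0,1]$ with $W\le P\varepsilon^{-\gamma}$, where $\gamma\ge1/r$. Put

$$\varrho=\max\Big\{\frac{s}{s-1},\frac{r}{r-2}\Big\}.$$

Then for every $\delta\in(0,1]$ there is a tanh network of width $P\delta^{-(\gamma+1/s)\varrho}$ with $\mathcal J(u_\theta)\le\delta$. If also $[D_x^\alpha u]_{t,s}\le P$ for $|\alpha|\le2$, then width $P\delta^{-\gamma\varrho-1/(s-1)}$ suffices.

*Proof.* Take $\varepsilon=\delta^\varrho$ and $h=\varepsilon^{1/r}$. For the first claim take $M=\lceil s\varepsilon^{-1/s}\rceil$, and use (3.1) together with (3.2) for $(k,\alpha)=(1,0)$. For the second take $M=\lceil s\delta^{-1/(s-1)}\rceil$ and use (3.2). In both cases $\mathcal J(u_\theta)\le P\delta$. Now rescale $\delta$. ∎

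For Kolmogorov and semilinear heat equations, [1, Theorems 4.2 and 4.4] assume the stronger regularity above. Up to an arbitrarily small loss, they obtain the exponent

$$\gamma\,\frac{r}{r-2}\,\frac{s+1}{s-1}+\frac1{s-1},$$

where $\gamma=2+\beta$ and $\beta$ is the approximation exponent of the initial condition. Our exponent is strictly smaller for all $s$ and $r$. For $s=2$, $r=4$ and $\gamma=2$, it is $5$ instead of $13$.

### 4.2 Overcoming the curse of dimensionality for fully nonlinear PDEs

**Setting 4.2.** Let $K\ge1$ and $1\le J\le Kd^K$. For $1\le j\le J$, let $\Sigma_j(x)\succeq0$ and $\mu_j(x)$ be continuous symmetric matrix and vector fields on $\mathbb R^d$, with entries bounded by $Kd^K$. Put

$$\mathcal A_j^yv=\mathrm{Tr}\big(\Sigma_j(y)D_x^2v\big)+\mu_j(y)\cdot\nabla_xv,\qquad \mathbf Av(t,x)=\big(v,\mathcal A_1^xv,\dots,\mathcal A_J^xv\big)(t,x).$$

Let $u$ solve

$$\mathcal L(u)=\partial_tu-F(t,x,\mathbf Au)=0\quad\text{on }[0,T]\times\mathbb R^d,\qquad u(0,\cdot)=u_0.$$

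We assume the following.

1. A closed box $\mathcal B\subset[-K,K]^{J+1}$ contains $\mathbf Au(t,x)+[-1/K,1/K]^{J+1}$ for all $(t,x)$. On $[0,T]\times\mathbb R^d\times\mathcal B$, the functions $F$ and $a=(a_0,\dots,a_J)=\nabla_\lambda F$ are continuous, with $|F|\le K$, $|a|_1\le K$ and $\sum_{j\ge1}a_j\Sigma_j\succeq0$. Furthermore, for $\lambda,\lambda'\in\mathcal B$,
$$|F(t,x,\lambda')-F(t,x,\lambda)-a(t,x,\lambda)\cdot(\lambda'-\lambda)|\le K|\lambda'-\lambda|_\infty^2.\tag{4.1}$$
2. The derivatives $D^{(k,\alpha)}u$ with $k\le2$ and $2k+|\alpha|\le6$ are continuous and bounded by $Kd^K$.
3. For each $y$, any product of at most three of the $\mathcal A_j^y$, and any product of at most two of $\partial_t,\mathcal A_1^y,\dots,\mathcal A_J^y$, maps $u$ to a function bounded by $K$.
4. For all $R_1\ge1$, $\eta\in(0,1]$ and $t$, the functions $u_0,\Sigma_j,\mu_j$ and $F(t,\cdot,\cdot)$ are uniformly $\eta$-close, for $|x|_\infty\le R_1$ and $\lambda\in\mathcal B$, to ReLU or tanh networks of depth and width at most $K(dR_1/\eta)^K$.

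The equation may be degenerate, $F$ need not be convex, and $T$ is arbitrary. One example is $F=\ln\sum_{j\ge1}\exp(\lambda_j+c_j(x))$, the entropy-regularized Bellman equation with $J$ actions that control both drift and diffusion. If $\mathrm{Tr}\,\Sigma_j$ and $|\mu_j|_2$ are bounded independently of $d$, then condition 3 follows from dimension-free bounds on the Fréchet derivatives of $u$.

In this subsection and in **SM** C.1 and C.2, $C$ depends only on $K$ and $T$.

**Theorem 4.3.** Assume Setting 4.2. For every $\varepsilon\in(0,1]$ there is a tanh network $u_\theta$ with

$$\sup_{[0,T]\times[0,1]^d}\big(|\mathcal L(u_\theta)|+|u-u_\theta|\big)\le\varepsilon,$$

whose depth and width are at most $(2J)^{C\ln\ln(16d/\varepsilon)}(2d/\varepsilon)^C$. For bounded $J$, this is polynomial in $d$ and $1/\varepsilon$.

The proof (**SM** C.2) applies Corollary 3.7 to the following algorithm. An *operation* means an evaluation of the data or of $\nabla_\lambda F$, a draw of a Gaussian vector with given mean and covariance, or a scalar arithmetic operation or comparison.

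**Proposition 4.4.** Under conditions 1–3, for every $\varepsilon\in(0,1]$ a randomized algorithm computes $u(t,x)$ at any given point, with root mean square error at most $\varepsilon$, in at most $(2J)^{C\ln\ln(16/\varepsilon)}\varepsilon^{-12}$ operations.

*Outline of the proof (in full in **SM** C.1).* An estimator of $u$ with bias $b$ yields an estimator of $\mathbf Au$ with error $O(b^{2/3})$. We linearize $F$ at this estimate and simulate the resulting linear equation. By (4.1), the new bias is $O(b^{4/3})$. The iteration is superlinear, so the cost factors of the nested levels have a polynomial product. It is started by continuation in time at a fixed accuracy.

Conditions 1–3 can be verified from the data on a time interval that does not shrink with $d$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$.

**Proposition 4.5.** Let $F\in C^\infty(\mathbb R^2)$ with $\partial_2F>0$, and let $K_0\ge1$. There are $T_0>0$ and $K$, depending only on $F$ and $K_0$, with the following property. Let $T\le T_0$, and let $u$ solve $\partial_tu=F(u,\Delta u)$ on $[0,T]\times\mathbb R^d$ with bounded derivatives of all orders, of whatever size. If

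$$\sup_x\ \sum_{k=0}^6\mathbb E\big|(Z\cdot\nabla)^ku_0(x)\big|^2\le K_0,$$

then conditions 1–3 hold with $J=1$ and $\mathcal A_1=\Delta$.

The proof is in **SM** C.3. The hypothesis on $u_0$ holds for $\tanh(w\cdot x+c)$ with $|w|_2$ bounded. It is preserved, with a larger $K_0$, by $\ell^1$-bounded linear combinations and by composition with a fixed smooth function.

## 5 Related work and discussion

The closest work is [1], from which we take the question, the fixed-time hypothesis and Assumption 3.4. Polynomial bounds on the PINN loss in $L^2$ appear in [2] for Kolmogorov equations and in [1] for semilinear heat equations. Cipriani and Schmocker [9] obtain PINN rates in Barron spaces for semilinear Bellman equations on short time intervals. Values of semilinear solutions are approximated without the CoD in [5, 6, 7], and uniform estimates for the heat equation appear in [10].

Beretti et al. [8] prove polynomial tractability for $\partial_tu=\Delta u+F(u,\nabla u)$. Their theorem and Proposition 4.4 do not contain each other. They allow Lipschitz data and nonlinear dependence on all $d$ components of the gradient, whereas we allow nonlinear dependence on second-order operators. Convergent probabilistic schemes for fully nonlinear equations are known [11], but we know of no earlier bound for such a class that is polynomial in both $d$ and $1/\varepsilon$.

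Several ingredients of our proofs come from elsewhere.

- Staircases combined with local polynomials are used in [15] and, with $2^d$ shifted grids and Sobolev norms, in [16].
- Covers by diagonally shifted grids, linear in $d$ in number, are classical from Kolmogorov's superposition theorem [17].
- The emulation of monomials by tanh networks is taken from [4].
- The union bound in Corollary 3.7 is Adleman's derandomization argument [18].
- Linearizing a smooth nonlinearity at a crude recursive estimate is the idea of the SmoothCruiser algorithm [12] for discounted problems in discrete time. It is related to the reading of policy iteration as Newton's method [13]. In continuous time the operators are unbounded, and superlinear convergence has to absorb a loss of derivatives, as in Moser's iteration [14].

Our results have limitations. They concern approximation, and give no bounds on the weights or on training. Theorem 4.3 needs the dimension-free bounds of condition 3, which we derive from the data only in the situation of Proposition 4.5. Its constants are very large. Finally, a general dependence on the Hessian requires $J$ of order $d^2$, and the bound is then only quasi-polynomial. We do not know whether it can be made polynomial in that case.

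---

# Supplementary material

## A Notation and preliminaries

### A.1 From circuits to tanh networks

Circuits contain the identity, so they can be composed and run in parallel. They multiply exactly, since $4ab=(a+b)^2-(a-b)^2$. A univariate $C^m$ spline of bounded degree with $N$ knots is a polynomial plus a combination of $CN$ truncated powers with exponents above $m$. It is therefore an $m$-smooth circuit with one hidden layer of width $C(N+1)$.

**Lemma A.1.** Let $m\ge0$. An $m$-smooth circuit of depth $L$ and width $W$ is the limit, in $C^m$ on compact sets, of tanh networks of depth at most $2L$ and width at most $CW$.

*Proof.* Composition is continuous for this convergence. So it suffices to approximate each activation by tanh networks with two hidden layers of width $C$. Choose $c$ with $\tanh^{(n)}(c)\neq0$. As $\eta\to0$,

$$\eta^{-n}\sum_{i=0}^n(-1)^{n-i}\binom ni\tanh(c+i\eta y)=y^n\int_{[0,1]^n}\tanh^{(n)}\Big(c+\eta y\sum_i\xi_i\Big)d\xi\ \longrightarrow\ \tanh^{(n)}(c)\,y^n$$

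locally uniformly with all derivatives. One hidden layer thus suffices for powers, the identity and products.

For $n>m$, put $\varsigma=(1+\tanh)/2$ and $g(z)=z^n\varsigma(z)-z_+^n$. The derivatives of $g$ up to order $m$ are continuous and bounded. Hence $y^n\varsigma(y/\eta)-y_+^n=\eta^ng(y/\eta)\to0$ in $C^m(\mathbb R)$. Finally, $y^n\varsigma(y/\eta)$ is a product of two functions that are available after one layer. ∎

### A.2 Trace inequality

Let $\nu$ be the outer unit normal of $D$. Assumption 3.2 gives $(V+\nu)\cdot\nu\le0$, that is, $-V\cdot\nu\ge1$, almost everywhere on $\partial D$. For $q<\infty$, the divergence theorem yields

$$\int_{\partial D}|v|^q\le\int_D\big|\mathrm{div}(|v|^qV)\big|\le dR\int_D|v|^q+qR\int_D|v|^{q-1}|\nabla v|_1.$$

Combining this with Hölder's inequality and the same estimate on $[0,T]$, we obtain

$$\|v\|_{L^q(\partial\Omega)}\le P\sum_{k+|\alpha|\le1}\|D^{(k,\alpha)}v\|_{L^q(\Omega)}.$$

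For $q=\infty$ and continuous $v$, this is immediate.

## B Additional material for Section 3

### B.1 Auxiliary results

Put $m=\lceil s+r\rceil$. Let $H$ be the normalized primitive of $(y(1-y))_+^m$. It is a nondecreasing $C^m$ spline, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma B.1.** Let Assumption 3.2 hold and let $0<h\le h_0:=1/(2(r+2)dR)$. For each $\omega\in[0,h]^d$ there is a linear operator

$$\mathcal Rv=\sum_{\iota\in\mathcal I}c_\iota\cdot(v\circ y_\iota),\qquad y_\iota(D)\subset D,\qquad|\mathcal I|\le P,$$

with the following properties.

(a) Near $D$, all $c_\iota$ and $y_\iota$ are outputs of one $m$-smooth circuit of depth $C$ and width $P/h$.

(b) For every function $v$ on $D$, however irregular, $\mathcal Rv$ is $C^m$ and

$$|D^\alpha\mathcal Rv(x)|\le Ph^{-|\alpha|}\sum_{\iota\in\mathcal I(x)}|v(y_\iota(x))|\qquad(x\in D,\ |\alpha|\le m).$$

Here the sets $\mathcal I(x)\subset\mathcal I$ do not depend on $v$, and $G=\{y_\iota(x):x\in D,\ \iota\in\mathcal I(x)\}$ has at most $P(P/h)^d$ elements.

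(c) On $D$ we have $|D^\alpha(v-\mathcal Rv)|\le P[v]_rh^{r-|\alpha|}$ for $|\alpha|<r$.

(d) If $\omega$ is uniformly distributed and $q<\infty$, then $\mathbb E\|v\circ y_\iota\|_{L^q(D)}^q\le2\|v\|_{L^q(D)}^q$.

*Proof.* **Step 1: staircases.** Let $\rho=1/(6(d+1))$. Define

$$S(w)=n+H\big((w-n)/\rho\big)\qquad\text{for }w\in[n,n+1),\ n\in\mathbb Z.$$

Then $S(w)-w$ is $1$-periodic and bounded by $1$. Outside $\mathbb Z+[0,\rho]$, the function $S$ is locally constant and integer-valued. For $0\le j\le d$ and $1\le i\le d$, put

$$w_{ij}=\frac{x_i-\omega_i}{h}-\frac{j}{d+1},\qquad z_j(x)=x+h\big(S(w_{ij})-w_{ij}\big)_{i=1}^d.$$

Thus $|z_j(x)-x|_\infty\le h$. Call $j$ *active* at $x$ if no $w_{ij}$ lies in $\mathbb Z+[0,\rho]$. In that case $z_j$ is constant near $x$, with value in the grid $\omega+h(\mathbb Z+\frac j{d+1})^d$.

**Step 2: partition of unity.** Let $\zeta$ be $1$-periodic, with $\zeta(w)=H(w/\rho+2)-H(w/\rho-2)$ on $[-2\rho,1-2\rho)$. It is nonnegative, equals $1$ on $\mathbb Z+[-\rho,2\rho]$, and vanishes outside $\mathbb Z+[-2\rho,3\rho]$. Set

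$$\psi_j=1-H\Big(\sum_{i=1}^d\zeta(w_{ij})\Big),\qquad\phi_j=H\Big(\sum_{j'\le j}\psi_{j'}\Big)-H\Big(\sum_{j'<j}\psi_{j'}\Big).$$

Since $5\rho<1/(d+1)$, for each $i$ at most one $j$ has $\zeta(w_{ij})\ne0$. There are $d$ coordinates and $d+1$ shifts, so at every point some $\psi_j$ equals $1$. By telescoping, $\sum_j\phi_j=1$.

If $j$ is not active at $x$, then some $\zeta(w_{ij})$ equals $1$ near $x$. Hence $\psi_j$ and $\phi_j$ vanish near $x$. The chain rule gives $|D^\alpha\phi_j|\le Ph^{-|\alpha|}$ for $|\alpha|\le m$.

**Step 3: nodes.** Let $\kappa=(r+2)h$, so that $\kappa R\le1/(2d)$, and let $\Psi(z)=z+\kappa V(z)$. For $x\in D$, $|z-x|_\infty\le h$ and $\beta\in\mathbb N_0^d$ with $|\beta|\le r_0$,

$$|\Psi(z)+h\beta-x-\kappa V(x)|_\infty\le h+\kappa Rh+rh\le\kappa.$$

By Assumption 3.2, the segment from $x$ to $\Psi(z)+h\beta$ lies in $D$. Its length is at most $Ph$.

The polynomials

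$$\pi_\beta(\xi)=\binom{r_0-\sum_i\xi_i}{r_0-|\beta|}\prod_{i=1}^d\binom{\xi_i}{\beta_i}$$

are products of $r_0$ affine factors, and $\pi_\beta(\beta')=\delta_{\beta\beta'}$ for $|\beta'|\le r_0$. They therefore form the Lagrange basis of the polynomials of degree at most $r_0$. For $\iota=(j,\beta)$, define

$$y_\iota(x)=\Psi(z_j(x))+h\beta,\qquad c_\iota(x)=\phi_j(x)\,\pi_\beta\Big(\frac{x-\Psi(z_j(x))}{h}\Big).$$

There are at most $(d+1)^{r_0+1}$ indices. Let $\mathcal I(x)$ consist of those for which $j$ is active at $x$.

**Step 4: the four properties.** On the relevant range, $S$ and $\zeta$ are $C^m$ splines with $P/h$ knots. The remaining operations are applications of $H$ and of polynomials of bounded degree. This gives (a).

Near a fixed $x_0\in D$, Steps 1 and 2 give

$$\mathcal Rv(x)=\sum_{(j,\beta)\in\mathcal I(x_0)}v\big(y_{j,\beta}(x_0)\big)\,\phi_j(x)\,\pi_\beta\Big(\frac{x-\Psi(z_j(x_0))}{h}\Big).$$

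The values of $v$ in this formula are constants, and the arguments of $\pi_\beta$ are bounded by $P$. Leibniz' rule gives the estimate in (b). Counting grid points in $[-R-1,R+1]^d$ gives the bound on $|G|$.

The formula also shows that $\mathcal R$ reproduces polynomials of degree at most $r_0$. Let $\pi$ be the Taylor polynomial of $v$ of that degree at $x_0$. Then

$$D^\alpha(v-\mathcal Rv)(x_0)=-D^\alpha\mathcal R(v-\pi)(x_0)\qquad(|\alpha|\le r_0).$$

By Step 3 and Taylor's theorem, $|v-\pi|\le P[v]_rh^r$ at the nodes $y_\iota(x_0)$. So (c) follows from (b).

By periodicity, the law of $z_j(x)-x\in[-h,h]^d$ does not depend on $x$. For fixed $\xi\in[-h,h]^d$, the map $x\mapsto\Psi(x+\xi)+h\beta$ sends $D$ into $D$. It is injective because $\kappa R\le1/2$. The eigenvalues of $\kappa DV$ have modulus at most $1/(2d)$, so its Jacobian is at least $(1-\frac1{2d})^d\ge\frac12$. Fubini's theorem and a change of variables give (d). ∎

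**Lemma B.2.** Let $M\ge s$ and $t_n=nT/M$ for $0\le n\le M$. There are $C^m$ splines $B_n$ of bounded degree, with $C$ knots each and supported in $|t-t_n|\le C/M$, such that $|B_n^{(k)}|\le CM^k$ for $k\le m$. On $[0,T]$, the operator $Qv=\sum_nv(t_n)B_n$ satisfies

$$|\partial_t^k(v-Qv)|\le C[v]_sM^{k-s}\qquad(k<s).$$

*Proof.* The functions $\chi_n(t)=H(Mt/T-n+1)-H(Mt/T-n)$ sum to $1$ on $[0,T]$. Let $I_nv$ be the Lagrange interpolant of $v$ at $\lceil s\rceil$ consecutive nodes that include $t_n$. Put $Qv=\sum_n\chi_nI_nv$, and let $B_n$ be the coefficient of $v(t_n)$. The support and derivative bounds follow by scaling.

The operator $Q$ reproduces polynomials of degree below $s$. Subtracting the Taylor polynomial of $v$ at the point of evaluation, as in Lemma B.1(c), gives the error bound. ∎

### B.2 Proof of Theorem 3.3

**Step 1: construction.** Replacing $h$ by $h_0h$ changes only the factors $P$, so we may assume $h\le h_0$. By Lemma A.1 with smoothness index $0$, there are tanh networks $U_n$ of depth at most $2L$ and width at most $CW$ with $|U_n-U_{t_n}|\le\varepsilon$ on $D$. Define

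$$\tilde u(t,x)=\sum_{n=0}^MB_n(t)\,\mathcal RU_n(x),$$

with a shift $\omega$ that is chosen in Step 2. Near $\Omega$, this function is an $m$-smooth circuit. Lemma A.1 gives a tanh network $u_\theta$ with $\|u_\theta-\tilde u\|_{C^m(\Omega)}\le\varepsilon$. It therefore suffices to prove (3.1) and (3.2) for $\tilde u$.

**Step 2: error estimate.** Put

$$e_n=U_n-u(t_n,\cdot),\qquad e=\sum_nB_n\mathcal Re_n,\qquad E_n(x)=\sum_{\iota\in\mathcal I(x)}|e_n(y_\iota(x))|.$$

Let $q<\infty$. Lemma B.1(d) gives $\mathbb E\|E_n\|_{L^q}^q\le2(2|\mathcal I|\varepsilon)^q$. Fix an $\omega$ for which $\sum_n\|E_n\|_{L^q}^q$ does not exceed its mean. The supports of the $B_n$ have length $C/M$ and bounded overlap. Hence Lemma B.1(b) yields

$$\|D^{(k,\alpha)}e\|_{L^q(\Omega)}\le PM^kh^{-|\alpha|}\Big(\frac1M\sum_n\|E_n\|_{L^q}^q\Big)^{1/q}\le PM^kh^{-|\alpha|}\varepsilon.\tag{B.1}$$

For $q=\infty$, take $\omega=0$. The final bound in (B.1) then follows directly from Lemma B.1(b), and uses only $|e_n|\le2\varepsilon$ on $G$.

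We now use the two decompositions

$$u-\tilde u=(u-\mathcal Ru)+\mathcal R(u-Qu)-e,$$

$$u-\tilde u=(u-Qu)+\sum_nB_n\big(u(t_n,\cdot)-\mathcal Ru(t_n,\cdot)\big)-e.$$

Apply $D_x^\alpha$ to the first. Its three terms are bounded by Lemma B.1(c), by Lemma B.1(b) with Lemma B.2, and by (B.1), respectively. This proves (3.1).

Apply $D^{(k,\alpha)}$ to the second, noting that $D_x^\alpha$ commutes with $Q$. Its three terms are bounded by Lemma B.2, by Lemma B.1(c) with $\sum_n|B_n^{(k)}|\le CM^k$, and by (B.1), respectively. This proves (3.2).

**Step 3: size estimate.** The circuit for $\tilde u$ first computes all $y_\iota$, $c_\iota$ and $B_n$, in depth $C$ and width $P/h+CM$. It then runs $(M+1)|\mathcal I|$ networks of width $CW$ in parallel. Finally it sums the products $B_n\,c_\iota\,U_n(y_\iota)$. Lemma A.1 changes depth and width by constant factors only. ∎

## C Additional material for Section 4

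### C.1 Proof of Proposition 4.4

For $\tau\ge0$ and coefficients $a$ with $\sum_{j\ge1}a_j\Sigma_j(x)\succeq0$, define the *move*

$$\Xi_\tau(x,a,z)=x+\tau\sum_{j\ge1}a_j\mu_j(x)+\Big(2\tau\sum_{j\ge1}a_j\Sigma_j(x)\Big)^{1/2}z.$$

For $v\in C_b^2(\mathbb R^d)$, Itô's formula with constant coefficients gives

$$\frac{d}{d\tau}\,\mathbb E\,v\big(\Xi_\tau(x,a,Z)\big)=\mathbb E\sum_{j\ge1}a_j(\mathcal A_j^xv)\big(\Xi_\tau(x,a,Z)\big).\tag{C.1}$$

The algorithm uses three kinds of *elementary maps*:

- $x\mapsto u_0(x)$;
- $(x,z)\mapsto\Xi_\tau(x,\mathbf e_j,z)$, where $\mathbf e_j$ is the $j$-th unit vector and $j\ge1$;
- $(x,\lambda,z)\mapsto\big(a_0,c,\Xi_\tau(x,a,z)\big)$ for $\lambda\in\mathcal B$, where $a=\nabla_\lambda F(t,x,\lambda)$ and $c=F(t,x,\lambda)-a\cdot\lambda$.

For use in **SM** C.2, we allow each of them to be replaced by a measurable map that differs from it by at most $\eta\le1$ in every coordinate. By condition 2, displacing a point by $\eta$ in the maximum norm changes $u$ by at most $\eta':=Kd^{K+1}\eta$.

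Let $K_1=e^{(K+1)T}(1+T)(K+1)^2$. A *$(T',b)$-estimator* is a randomized procedure that returns, for each $(t,x)\in[0,T']\times\mathbb R^d$, a value $Y(t,x)$ with

$$|Y(t,x)|\le K_1,\qquad|\mathbb EY(t,x)-u(t,x)|\le b.$$

Every call uses fresh independent Gaussian vectors. The cost of an estimator is its maximal number of operations, counted as at least $1$.

**Lemma C.1.** There is $C_*=C_*(K,T)\ge1$ with the following property. Let $0<b\le1$ and $\eta'\le b^3$. Any $(T',b)$-estimator $Y$ yields a $(T',C_*b^{4/3})$-estimator whose cost is at most $CJ^2b^{-10/3}$ times that of $Y$.

*Proof.* **Step 1: estimating $\mathbf Au$.** Fix $(t,x)$, and put $\lambda=\mathbf Au(t,x)$ and $\delta=b^{1/3}$. For $j\ge1$, let $\varphi(\tau)=\mathbb Eu(t,\Xi_\tau(x,\mathbf e_j,Z))$, with the exact move. By (C.1) and condition 3, $\varphi'(0)=\lambda_j$ and $|\varphi'''|\le K$. Taylor's theorem gives

$$\Big|\frac{-3\varphi(0)+4\varphi(\delta)-\varphi(2\delta)}{2\delta}-\lambda_j\Big|\le K\delta^2.$$

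Using the perturbed moves, define $\xi_0=Y(t,x)$ and

$$\xi_j=\frac{-3Y(t,x)+4Y\big(t,\Xi_\delta(x,\mathbf e_j,Z)\big)-Y\big(t,\Xi_{2\delta}(x,\mathbf e_j,Z')\big)}{2\delta}.$$

For all $j\ge0$ we then have $|\xi_j|\le4K_1/\delta$ and

$$|\mathbb E\xi_j-\lambda_j|\le K\delta^2+4(b+\eta')/\delta\le Cb^{2/3}.$$

Average $N=\lceil Jb^{-2}\rceil$ independent copies of $\xi$ and clip the result to $\mathcal B$. Call the outcome $\Lambda(t,x)$. Clipping does not increase the error in any coordinate, so

$$\mathbb E|\Lambda(t,x)-\mathbf Au(t,x)|_\infty^2\le2\max_j|\mathbb E\xi_j-\lambda_j|^2+\frac2N\sum_j\mathrm{Var}\,\xi_j\le Cb^{4/3}.\tag{C.2}$$

**Step 2: construction.** Put $n=\lceil b^{-4/3}\rceil$, $\tau=t/n$ and $t_i=t-i\tau$. Start from $X_0=x$ and $\Gamma_0=1$. For $0\le i<n$:

- compute $\Lambda_i=\Lambda(t_i,X_i)$;
- apply the third elementary map at time $t_i$ to $(X_i,\Lambda_i,Z_i)$, with a fresh Gaussian $Z_i$, and call the result $(a_{0,i},c_i,X_{i+1})$;
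- set $\Gamma_{i+1}=(1+\tau a_{0,i})\Gamma_i$.

Return

$$Y'(t,x)=\Gamma_nu_0(X_n)+\tau\sum_{i<n}\Gamma_ic_i,$$

with the perturbed $u_0$. Since $|\Gamma_i|\le e^{(K+1)T}$ and $|c_i|\le K^2+K+1$, we have $|Y'|\le K_1$. The procedure makes at most $nN(3J+1)$ calls to $Y$, which gives the cost bound.

**Step 3: error estimate.** Let

$$\mathcal M_i=\Gamma_iu(t_i,X_i)+\tau\sum_{i'<i}\Gamma_{i'}c_{i'}.$$

Then $\mathcal M_0=u(t,x)$ and $|\mathcal M_n-Y'|\le C\eta$. Moreover,

$$\mathcal M_{i+1}-\mathcal M_i=\Gamma_i\big[(1+\tau a_{0,i})u(t_{i+1},X_{i+1})+\tau c_i-u(t_i,X_i)\big].$$

Condition on everything computed before $Z_i$ is drawn. Write $\lambda=\mathbf Au(t_i,X_i)$, $F=F(t_i,X_i,\cdot)$ and $a=\nabla F(\Lambda_i)$. Replacing $(a_{0,i},c_i,X_{i+1})$ by the output of the exact map changes the bracket by at most $C\eta'$.

Put $\mathcal A=\sum_{j\ge1}a_j\mathcal A_j^{X_i}$. By (C.1), the function $\tau'\mapsto\mathbb Eu(t_i-\tau',\Xi_{\tau'}(X_i,a,Z_i))$ has derivative

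$$(\mathcal A-\partial_t)u(t_i,X_i)=\sum_{j\ge1}a_j\lambda_j-F(\lambda)$$

at zero. Its second derivative is an average of $(\mathcal A-\partial_t)^2u$, which is bounded by $K(K+1)^2$ by condition 3. The conditional mean of the bracket is therefore

$$\tau\big(F(\Lambda_i)+a\cdot(\lambda-\Lambda_i)-F(\lambda)\big)+O(\tau^2+\eta').$$

By (4.1), the first term is at most $K\tau|\lambda-\Lambda_i|_\infty^2$ in absolute value. Sum over $i$ and apply (C.2) conditionally on $X_i$. This gives

$$|\mathbb EY'(t,x)-u(t,x)|\le C\big(b^{4/3}+n\tau^2+n\eta'\big)\le C_*b^{4/3}.\qquad∎$$

*Proof of Proposition 4.4.* Let $b_*=(2C_*)^{-3}$, so that $C_*b_*^{4/3}=b_*/2$. Assume $\eta'\le(b_*\varepsilon)^3$. Every value of $b$ used below lies in $[b_*\varepsilon,1]$, so Lemma C.1 applies.

**Step 1: continuation in time.** The perturbed $u_0$ is a $(0,b_*/2)$-estimator. Suppose that $Y$ is a $(T',b_*/2)$-estimator, and put $T''=\min(T,T'+b_*/(2K))$. Since $|\partial_tu|\le K$, the procedure $Y(\min(t,T'),x)$ is a $(T'',b_*)$-estimator. Lemma C.1 turns it into a $(T'',b_*/2)$-estimator. After $\lceil2KT/b_*\rceil$ rounds we have a $(T,b_*)$-estimator of cost at most $(2J)^C$.

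**Step 2: superlinear iteration.** Let $b_i=C_*^{-3}\varepsilon^{(3/4)^i}$, so that $b_0\le\varepsilon$ and $C_*b_i^{4/3}=b_{i-1}$. Let $I\ge0$ be the least index with $b_I\ge b_*$. Then $I\le C\ln\ln(16/\varepsilon)$.

Apply Lemma C.1 successively with $b=b_I,\dots,b_1$. The result is a $(T,\varepsilon)$-estimator. Since $\sum_{i\ge1}(3/4)^i=3$, its cost is at most

$$(2J)^C\prod_{i=1}^ICJ^2b_i^{-10/3}\le(2J)^{C\ln\ln(16/\varepsilon)}\varepsilon^{-10}.$$

The mean of $\lceil\varepsilon^{-2}\rceil$ independent calls has root mean square error at most $(1+K_1)\varepsilon$. Rescaling $\varepsilon$ proves the proposition. The conclusion persists under any perturbation with $\eta\le c\,\varepsilon^3d^{-K-1}$, where $c=c(K,T)>0$. ∎

### C.2 Proof of Theorem 4.3

**Step 1: construction.** Let $\varepsilon_1\in(0,1]$. Consider the algorithm of **SM** C.1 with root mean square error $\varepsilon_1/3$ and admissible perturbation $\eta=\varepsilon_1^3/P$. Let $\mathcal N$ be its number of operations, which does not depend on the perturbation.

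Every perturbed move displaces a point by at most $P(1+|z|_\infty)$. By Markov's inequality, with probability at least $7/8$ the maximum norms of all the Gaussian vectors sum to at most $8\mathcal N\sqrt d$. On this event, and for $x\in[0,1]^d$, all positions and all Gaussian vectors lie in $[-R_1,R_1]^d$, where $R_1=P\mathcal N$.

We claim that for $|x|_\infty,|z|_\infty\le R_1$ and $\lambda\in\mathcal B$, each elementary map is $\eta$-close to a circuit of size polynomial in $d$, $R_1$ and $1/\eta$. Condition 4 provides the data, and sums and products are exact. Two further operations are needed.

*The gradient of $F$.* Let $\rho\le1/K$ and let $\hat F$ have accuracy $\rho^2$. Clip $\lambda$ to the box obtained by shrinking $\mathcal B$ by $\rho$ on all sides, and call the result $\lambda'$. By (4.1),

$$\Big|\frac{\hat F(\lambda'+\rho\mathbf e_j)-\hat F(\lambda')}{\rho}-a_j(\lambda)\Big|\le(5K+2)\rho.$$

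*The matrix square root.* Let $\Sigma\succeq0$ be the exact matrix, with operator norm $\|\Sigma\|\le P$. Let $\hat\Sigma$ be a symmetric approximation with $\|\hat\Sigma-\Sigma\|\le\rho'\le1$. A Bernstein polynomial $\pi$ of degree polynomial in $d/\rho'$ approximates $\sqrt y$ on $[0,P+2]$ within $\rho'$. For positive semidefinite matrices one has $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [19, Theorem X.1.1]. Hence

$$\|\pi(\hat\Sigma+\rho'I)-\Sigma^{1/2}\|\le\rho'+\sqrt{2\rho'}.$$

Horner's scheme evaluates this matrix polynomial by a circuit of polynomial size.

Choosing first $\rho'$ and then $\rho$ polynomially small in $\eta/(dR_1)$ proves the claim.

Define the perturbed elementary maps to be these circuits on the stated range and the exact maps elsewhere. Let $U_t(x)$ be the output when the circuits are used everywhere. The order of the operations and the times that occur depend neither on $x$ nor on the Gaussian vectors. All remaining operations are sums, products and clippings. So for frozen Gaussian vectors, $U_t$ is a circuit in $x$, of size polynomial in $d$, $\mathcal N$ and $1/\varepsilon_1$.

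**Step 2: error estimate.** On the event from Step 1, $U_t(x)$ equals the output of the perturbed algorithm. Chebyshev's inequality gives

$$\mathbb P\big(|U_t(x)-u(t,x)|>\varepsilon_1\big)\le\tfrac19+\tfrac18<\tfrac14\qquad(x\in[0,1]^d).$$

By condition 2, $[u]_{t,2},[u]_{x,4}\le P$. Apply Corollary 3.7 with $s=2$, $r=4$, $M=\lceil2\varepsilon_1^{-1/2}\rceil$ and $h=\varepsilon_1^{1/4}$. It gives a tanh network with

$$|\partial_t(u-u_\theta)|+|\mathbf Au-\mathbf Au_\theta|_\infty\le P_1\varepsilon_1^{1/2}\qquad\text{on }\Omega,$$

where $1\le P_1\le Cd^C$. Take $\varepsilon_1=(\varepsilon/(2KP_1))^2$. Then $\mathbf Au_\theta\in\mathcal B$, where $F$ is $K$-Lipschitz for the maximum norm. Therefore

$$|\mathcal L(u_\theta)|+|u-u_\theta|\le|\partial_t(u-u_\theta)|+(K+1)|\mathbf Au-\mathbf Au_\theta|_\infty\le\varepsilon.$$

**Step 3: size estimate.** The depth and width of $u_\theta$ are polynomial in $d$, $\mathcal N$ and $1/\varepsilon$. By Proposition 4.4, $\mathcal N\le(2J)^{C\ln\ln(16d/\varepsilon)}(2d/\varepsilon)^C$. ∎

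### C.3 Proof of Proposition 4.5

We use Bernstein's method with derivatives in a Gaussian direction. Constants depend only on $F$ and $K_0$. Let $\|\cdot\|$ be the $L^2$ norm with respect to $Z$, and put

$$w_k=(Z\cdot\nabla_x)^ku,\qquad\mathcal E(t,x)=\sum_{k=0}^6\|w_k\|^2.$$

Each $w_k$ is a homogeneous polynomial of degree $k$ in $Z$.

**Step 1: three Gaussian inequalities.** By homogeneity,

$$(k+2)(k+1)\Delta_xw_k=\Delta_Zw_{k+2}=(\Delta_Z-Z\cdot\nabla_Z+k+2)\,w_{k+2}.$$

On polynomials of degree at most $k+2$, the operator $\Delta_Z-Z\cdot\nabla_Z$ is self-adjoint with spectrum in $[-k-2,0]$. Hence

$$\|\Delta_xw_k\|\le\|w_{k+2}\|.\tag{C.3}$$

This holds with any smooth function in place of $u$.

Next, $w_7$ is odd in $Z$, and $\nabla_Zw_7=7\nabla_xw_6$. The Gaussian Poincaré inequality gives

$$\|w_7\|^2\le49\,\mathbb E|\nabla_xw_6|_2^2.\tag{C.4}$$

Finally, hypercontractivity states that a Gaussian polynomial $w$ of degree $k$ satisfies $\|w\|_{L^q}\le(q-1)^{k/2}\|w\|$ for $q\ge2$ [20, Chapter 5]. By Hölder's inequality, a product of at most six polynomials of degree at most six has norm at most $C$ times the product of their norms.

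**Step 2: a differential inequality.** Let $a=\partial_2F(u,\Delta u)$. Differentiating the equation gives

$$\partial_tw_k=a\Delta_xw_k+R_k,\qquad R_0=F-a\Delta u.$$

For $1\le k\le6$, the remainder $R_k$ is a sum of boundedly many terms. Each is a derivative of $F$ at $(u,\Delta u)$ times a product of factors $w_i$ with $1\le i\le k$ and $\Delta_xw_i$ with $1\le i<k$, whose indices sum to $k$. In particular, $\Delta_xw_5$ occurs at most once in each term.

Let $[0,T_1]\subset[0,T]$ be the largest interval on which $\mathcal E\le K_0+1$ everywhere. There $(u,\Delta u)$ stays in a fixed compact set by (C.3), so $0<\nu\le a\le C$. Step 1 gives $\|R_k\|\le C(1+\|w_7\|)$. Using (C.4),

$$\partial_t\mathcal E-a\Delta_x\mathcal E=2\sum_{k=0}^6\Big(\mathbb E[w_kR_k]-a\,\mathbb E|\nabla_xw_k|_2^2\Big)\le C(1+\|w_7\|)-\frac{2\nu}{49}\|w_7\|^2\le C_1.$$

The maximum principle for bounded functions gives $\mathcal E\le K_0+C_1t$ on $[0,T_1]$. Take $T_0=1/(2C_1)$. Since $\sup_x\mathcal E(t,x)$ is continuous in $t$, it follows that $T_1=T$.

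**Step 3: conclusion.** Iterating (C.3) bounds $u$, $\Delta u$, $\Delta^2u$ and $\Delta^3u$ by $C$. The same holds for $|\nabla u|_2=\|w_1\|$ and $|\nabla\Delta u|_2=\|\Delta_xw_1\|$. By the chain rule, the functions

$$\partial_tu=F(u,\Delta u),\qquad\partial_t\Delta u=\Delta\big(F(u,\Delta u)\big),\qquad\partial_t^2u=\partial_1F\,\partial_tu+\partial_2F\,\partial_t\Delta u$$

are then bounded by $C$. This gives conditions 1 and 3.

For $|\alpha|=k\le6$, Gaussian integration by parts gives $k!\,D_x^\alpha u=\mathbb E[\mathrm{He}_\alpha(Z)\,w_k]$, where $\mathrm{He}_\alpha$ is the Hermite polynomial. Hence $|D_x^\alpha u|\le C$. Differentiating the equation now bounds the remaining derivatives in condition 2 by $Cd^C$. ∎
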